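# Proper probabilistic learning of simple deterministic languages is NP-hard with membership queries near the example length

Claude

*Autonomous unpublished manuscript*

## Abstract

Tajima and Kikui gave a condition on the example distribution under which a simple deterministic grammar can be learned in polynomial time from random examples and membership queries. We prove two limits of this result, assuming NP ≠ RP. First, let all examples have length ℓ and all queries have length ℓ ± ℓ^{1−θ}, for a fixed 0 < θ < 1. Then polynomial time learning is impossible, even under their condition and over three letters. The exponent is optimal, because lengths ℓ ± ℓ suffice under the condition. Second, the result does not extend to real-time deterministic pushdown automata, even with unrestricted membership queries. Both lower bounds concern inverse polynomial error and learners whose hypotheses are deterministic pushdown automata.

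**Keywords:** Membership query, PAC learning, Simple deterministic language, NP-hardness

## 1. Introduction

Simple deterministic languages are learnable in polynomial time from membership and equivalence queries when any context-free grammar may be proposed (Ishizaka, 1990). Later work asks for hypotheses which are deterministic throughout. A representative sample and membership queries suffice for this (Tajima et al., 2004). Tajima and Kikui (2014) replace that sample by random examples, from a distribution on which every nonterminal appears often.

These algorithms put a factor of one example into a context of another, so their queries have many lengths. For finite automata this freedom is unnecessary. The words of length $\ell$ accepted by an $n$-state automaton have an automaton with $O(n\ell)$ states, so the algorithm of (Angluin, 1987) learns them with membership queries of length $\ell$ only.

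We show that simple deterministic grammars do need this freedom, unless NP = RP. On the distributions of Tajima and Kikui, it is hard to reach inverse polynomial error when query lengths differ from the example length $\ell$ by at most $\ell^{1-\theta}$. This holds even if the hypothesis may be any deterministic pushdown automaton (Theorem 9). It follows that proper probabilistic learning of real-time deterministic pushdown automata is hard with unrestricted membership queries (Corollary 10).

The closest earlier lower bounds are the following.

- Context-free grammars are cryptographically hard to predict with membership queries (Angluin and Kharitonov, 1995), but the grammars used there are nondeterministic.
- Proper learning of finite automata is NP-hard without queries (Chalermsook et al., 2014), but membership queries remove this hardness.
- Minimizing deterministic visibly pushdown automata is NP-hard within any constant factor (Gauwin et al., 2020). A learner, however, may make errors and may exceed the minimum size by any polynomial.

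As in the last of these works, we let the vertices of a colour class share a part of the machine. We enlarge the gap by using tuples of vertices, as is done for DNF formulas in (Alekhnovich et al., 2008); that result was extended to membership queries in (Feldman, 2009). Communication lower bounds have been applied to pushdown automata in (Hromkovič and Schnitger, 2010). The new steps here are a grammar whose colouring is hidden by word length alone, and a proof that every accurate deterministic hypothesis must nevertheless compute an approximate colouring.

## 2. Preliminaries

The empty word is $\lambda$, and $w^R$ is the reversal of $w$. A *simple deterministic grammar* (SDG for short) is a context-free grammar $G=(N,\Sigma,P,S)$ whose rules have the form $A\to a\beta$ with $a\in\Sigma$ and $\beta\in N^*$, with at most one rule for each pair $(A,a)$. All our SDGs are in *2-standard form*, that is, $|\beta|\le2$. We write $L_G(\beta)$ for the set of words derived from $\beta$. Each such set is prefix-free. The set $L(G)=L_G(S)$ is a *simple deterministic language* (SDL for short).

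A *deterministic pushdown automaton* (DPDA for short) replaces its top stack symbol by a string in each move. It may have $\lambda$-moves, and it is *real-time* if it has none. It may accept by final state, by empty stack, or by both. Its *size* is the length of its description. An SDG can be regarded as a one-state real-time DPDA.

Fix a target SDG $G$ and a distribution on $\Sigma^*$. For $B\in N\cup\Sigma$, let $Pr(B)$ be the probability that a random word belongs to $L(G)$ and $B$ occurs in its derivation.

**Definition 1 (Tajima and Kikui, 2014)** *Let $\rho>0$. The distribution is a $\rho$-distribution for $G$ if*
$$Pr(A)>Pr(B_1)Pr(B_2)+\rho$$
*for all $A\in N$ and $B_1,B_2\in N\cup\Sigma$.*

Taking $A=B_1=B_2=S$ shows that $\rho<1/4$. Our lower bound holds for every $\rho$ in this range.

The learner is given $n=|N|$, a bound $\ell$ on the length of examples, and $\varepsilon,\delta>0$. It draws labelled random examples and asks membership queries. With probability at least $1-\delta$, it must output a hypothesis whose error under the distribution is at most $\varepsilon$ (Valiant, 1984). *Polynomial time* means polynomial in $n$, $|\Sigma|$, $\ell$, $1/\varepsilon$ and $1/\delta$. The queries have *radius* $\Delta$ if every queried word $w$ satisfies $\bigl||w|-\ell\bigr|\le\Delta$.

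We use two known results. The chromatic number of a graph $\Gamma$ is denoted by $\chi(\Gamma)$.

**Theorem 2 (Feige and Kilian, 1998; Zuckerman, 2007)** *For every fixed $0<\eta<1/2$, it is NP-hard to distinguish $\nu$-vertex graphs with $\chi(\Gamma)\le\nu^{\eta}$ from those with $\chi(\Gamma)\ge\nu^{1-\eta}$.*

Let $m=4\nu-1$, and identify words in $\{0,1\}^m$ with subsets of $\{1,\dots,m\}$. For $j=0,1$, let $\mu_j$ be the uniform distribution on pairs of $\nu$-element subsets with exactly $j$ common elements. A *rectangle* is a Cartesian product of two subsets of $\{0,1\}^m$.

**Theorem 3 (Razborov, 1992; in this form, Braun et al., 2015, Lemma 4)** *There is a constant $c_0>0$ such that, for all large $\nu$, every rectangle $\mathcal R$ satisfies*
$$\mu_1(\mathcal R)\ge\tfrac12\mu_0(\mathcal R)-2^{-c_0\nu}.$$

## 3. SDL learning via membership queries of radius ℓ

We first record the positive result against which the lower bound is measured. The method combines the test of (Ishizaka, 1990) with the rule deletion of (Tajima et al., 2004). We give the proof in order to keep track of query lengths.

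**Proposition 4** *On $\rho$-distributions, SDGs are learnable with SDG hypotheses and queries of radius $\ell$, in time polynomial in $1/\rho$ and the parameters above.*

**Proof** Draw $\lceil\rho^{-1}\ln(2n/\delta)\rceil$ examples. Since $Pr(A)>\rho$ for all $A$, their derivations contain every nonterminal with probability at least $1-\delta/2$. Assume that they do.

Let the set $R$ of candidates consist of $(\lambda,\lambda)$ and all pairs $(p,p')$ such that $pwp'$ is one of the positive examples for some $w\ne\lambda$. For $r=(p,p')$, let $L_r$ be the set of prefix-minimal words in $\{w\in\Sigma^+\mid pwp'\in L(G)\}$. In particular, $L_{(\lambda,\lambda)}=L(G)$.

Every $L_G(A)$ equals some $L_r$. Indeed, let $pA\beta$ occur in the leftmost derivation of an example, and let $p'$ be the shortest suffix of that example in $L_G(\beta)$. If $w\in L_G(A)$, then $pwp'\in L(G)$. Conversely, if $pwp'\in L(G)$, then $wp'=w_1w_2$ with $w_1\in L_G(A)$ and $w_2\in L_G(\beta)$. The word $w_2$ is not a proper suffix of $p'$, so $w_1$ is a prefix of $w$. Hence $L_{(p,p')}=L_G(A)$.

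There are at most $h=(|R|^2+|R|+2)^{|R||\Sigma|}$ SDGs with nonterminal set $R$ and start symbol $(\lambda,\lambda)$. Draw $\lceil\varepsilon^{-1}\ln(2h/\delta)\rceil$ new examples, and let $W$ be the set of their nonempty factors. Queries of length at most $2\ell$ determine every set $L_r\cap W$.

Say that a rule $r\to ar_1\cdots r_j$, with $0\le j\le2$, *fits* if $L_r\cap a\Sigma^*$ and $aL_{r_1}\cdots L_{r_j}$ contain the same words of $W$. Say that $r$ *needs* $a$ if $L_r\cap W$ has a word beginning with $a$. Repeatedly delete a candidate which needs a letter but has no fitting rule for that letter over the remaining candidates. The target rules show that candidates with $L_r=L_G(A)$ for some $A$ are never deleted.

Finally, choose one such rule for each remaining candidate and each letter it needs. By induction on $|w|$, a remaining $r$ derives $w\in W$ iff $w\in L_r$. So the resulting SDG is consistent with the new examples. The probability that one of the $h$ grammars is consistent and has error above $\varepsilon$ is at most $\delta/2$. ■

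## 4. A grammar which hides a colouring from membership queries

Fix $0<\theta<1$, let $\gamma=\lceil5/\theta\rceil$, and fix an integer $d\ge4$. Let $\Gamma=(V,E)$ be a graph without isolated vertices, where $V=\{1,\dots,\nu\}$. Throughout, $\nu$ is large in terms of the fixed constants. The endpoints of an edge $e$ are written $e_0<e_1$.

A *question* is a pair $q=(i,e)$ with $1\le i\le d$ and $e\in E$. We identify the questions with the numbers $1,\dots,M$, where $M=d|E|\ge\nu$. For $0\le r\le M$, let $\langle r\rangle$ be the binary code of $r$ of length $\kappa=\lceil\log_2(M+1)\rceil$. Put
$$k=\lfloor\nu^{1/d}\rfloor,\qquad m=4\nu-1,\qquad \Lambda=\nu^\gamma,$$
$$\ell_0=3+(2d+1)\kappa+5m,\qquad \ell=3M\Lambda+\ell_0.$$

Suppose that $\varphi:V\to\{1,\dots,k\}$ is a proper colouring. We define an SDG $G_\varphi$ over $\Sigma=\{0,1,\#\}$.

The grammar reads vertices $v_1,\dots,v_d$, but its leftmost nonterminal keeps only their colours. It then reads a question $(i,e)$ and uses the colour of $v_i$ to choose one of two tests. If $v_i\in e$, this choice does not depend on $\varphi$. The grammar never checks that $v_i\in e$. Instead, it pads its words so that a word with $v_i\notin e$ has length far from $\ell$.

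In the rules below, $a$ ranges over $\{0,1\}$ and $c$ over sequences of at most $d$ colours. The nonterminal $U_r$, defined afterwards, generates only $0^r$.

**Vertex and data rules**
$$\begin{aligned}
X_c&\to\langle v\rangle\,X_{c\varphi(v)}\,F_{|c|+1,v}&&(|c|<d,\ v\in V),\\
X_c&\to0\,Y_{c,0}\,I_{2m+1}&&(|c|=d),\\
Y_{c,r}&\to a\,Y_{c,r+1}\,K_a&&(|c|=d,\ 0\le r<m).
\end{aligned}$$

**Question rules** For $|c|=d$ and every question $q=(i,e)$,
$$Y_{c,m}\to\langle q\rangle\,U_{(2M-q)\Lambda}\,D,\qquad
D=\begin{cases}Z_0&\text{if }c_i=\varphi(e_0),\\ I_m&\text{otherwise.}\end{cases}$$

**Test rules** With $Z_m$ standing for $I_m$,
$$\begin{aligned}
&Z_r\to a\,Z_{r+1}\,K_a\quad(0\le r<m),&&K_0\to0\mid1,\qquad K_1\to0,\\
&I_r\to a\,I_{r-1}\quad(2\le r\le2m+1),&&I_1\to a.
\end{aligned}$$

**Closing rules** For $1\le j\le d$, $v\in V$ and every question $q=(j,e)$ with $v\in e$,
$$F_{j,v}\to\langle0\rangle,\qquad F_{j,v}\to\langle q\rangle\,U_{(M+q)\Lambda}.$$
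We say that the second rule *confirms* $q$.

A rule beginning with a code abbreviates $\kappa$ rules which read one bit each. We introduce one auxiliary nonterminal for each left-hand side and each nonempty proper prefix of its codes. Such a rule is said to be *used* only when its whole code is read.

Let $A_1,\dots,A_{n_0}$ list the nonterminals introduced so far, including the auxiliary ones but excluding the $U_r$. This list does not depend on $\varphi$. Since $k^d\le\nu$, we have $n_0=O(\nu^3\log\nu)$. Also $\ell\le\nu^{\gamma+3}$, so $\ell^{1-\theta}\le\nu^{\gamma-2}$. Therefore
$$1+2n_0+\ell_0+\ell^{1-\theta}<\Lambda.\tag{1}$$
Put $n_1=\ell-1-2n_0$. By (1), $n_1\ge2M\Lambda$. The remaining rules are these.

**Start, padding and covering rules**
$$\begin{aligned}
&S\to0\,X_\lambda\mid1\,U_{n_1}T_1,\\
&U_r\to0\,U_{r-1}\quad(2\le r\le n_1),&&U_1\to0,\\
&T_r\to0\,A_rT_{r+1}\quad(1\le r<n_0),&&T_{n_0}\to0\,A_{n_0},\\
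&A_r\to\#\quad(1\le r\le n_0).
\end{aligned}$$

The grammar $G_\varphi$ is an SDG in 2-standard form with $1+n_1+2n_0=\ell$ nonterminals. All of them occur in the derivation of
$$w_*=1\,0^{n_1}(0\#)^{n_0},$$
which has length $\ell$.

**Lemma 5** *There is a polynomial time algorithm which, given only $\Gamma$ and a word $w$ with $\bigl||w|-\ell\bigr|\le\ell^{1-\theta}$, decides whether $w\in L(G_\varphi)$. Its answer is correct for every proper $k$-colouring $\varphi$.*

**Proof** Obtain a grammar $G'$ by replacing each index $c$ with $|c|$ and allowing both values of $D$ in the question rules. It can be computed from $\Gamma$ alone, and it is deterministic except for the choice of $D$.

Each derivation in $G_\varphi$ gives one in $G'$. Conversely, the indices $c$ in a derivation of $G'$ can be restored uniquely from the root downwards. The result is a derivation in $G_\varphi$ iff every choice of $D$ is the one prescribed by $\varphi$.

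Consider a derivation of $w$ in $G'$ which uses a question rule. If $w$ began with $1$, then (1) would give
$$|w|\ge n_1+M\Lambda>\ell+\ell^{1-\theta}.$$
So $w$ begins with $0$. Hence exactly one question $q=(i,e)$ is used, and $w$ begins with $0\langle v_1\rangle\cdots\langle v_d\rangle$ for some vertices $v_j$.

Let $Q$ be the set of questions confirmed by $F_{1,v_1},\dots,F_{d,v_d}$. Let $f$ be the number of letters not produced by the $U_r$. The nonterminal $D$ produces at most $3m$ letters, and counting the other rules gives $f\le3+(2d+1)\kappa+7m\le2\ell_0$. Moreover,
$$|w|-\ell=(f-\ell_0)+\Lambda\Bigl(\sum_{q'\in Q}(M+q')-(M+q)\Bigr).$$
By (1), the integer in the large parentheses is zero. The number $M+q$ and all terms of the sum lie in $(M,2M]$, so $Q=\{q\}$. Only $F_{i,v_i}$ can have confirmed $q$, and thus $v_i\in e$. Since $\varphi$ is proper, it prescribes $D=Z_0$ iff $v_i=e_0$.

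The algorithm parses $w$ from left to right with $G'$. On completing the code of a question rule, it rejects if $w$ begins with $1$. Otherwise it chooses $D=Z_0$ iff $v_i=e_0$. By the argument above, a successful parse is a derivation in $G_\varphi$ after the indices are restored, and every derivation of $w$ in $G_\varphi$ is found in this way. ■

## 5. An example distribution against probabilistic learning

Let $x=(v_1,\dots,v_d)\in V^d$, and let $q=(i,e)$ be a question with $v_i\in e$. Define $b\in\{0,1\}$ by $v_i=e_b$. For $y,z,t,u\in\{0,1\}^m$, the corresponding *test word* is
$$0\langle v_1\rangle\cdots\langle v_d\rangle0\;\;
\underbrace{y}_{\text{part 1}}\;\;
\underbrace{\langle q\rangle\,0^{(2M-q)\Lambda}\,z}_{\text{part 2}}\;\;
\underbrace{t^R}_{\text{part 3}}\;\;u^R\;\zeta_q,$$
where
$$\zeta_q=0^m\,\#\,\langle0\rangle^{d-i}\,\langle q\rangle\,0^{(M+q)\Lambda}\,\langle0\rangle^{i-1}.$$
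Its length is $\ell$. Its *tested pair* is $(z,u)$ if $b=0$, and $(y,t)$ if $b=1$.

**Lemma 6** *A test word belongs to $L(G_\varphi)$ iff its tested pair is disjoint.*

**Proof** Just before $z$, the string of nonterminals in the leftmost derivation is
$$D\,K_{y_m}\cdots K_{y_1}\,I_{2m+1}\,F_{d,v_d}\cdots F_{1,v_1}.$$

If $b=1$, then $D=I_m$ reads $z$. The symbols $K_{y_r}$ can read $t^R$ iff $y\cap t=\emptyset$. After that, $I_{2m+1}$ reads $u^R0^m\#$.

If $b=0$, then $D=Z_0$ reads $zt^R$ and leaves $K_{z_m}\cdots K_{z_1}$. These symbols can read $u^R$ iff $z\cap u=\emptyset$. After that, the $K_{y_r}$ read $0^m$ and $I_{2m+1}$ reads $\#$.

In both cases the closing rules read the rest. ■

We define two distributions on test words. In both, $x$ and $i$ are uniform and independent, and $e$ is a uniform edge at $v_i$. The two pairs are then drawn independently. In $\mathcal D_+$ both are drawn from $\mu_0$. In $\mathcal D_-$ the tested pair is drawn from $\mu_1$ and the other pair from $\mu_0$.

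Fix $0<\rho<1/4$ and put $\omega=(1/4-\rho)/2$. The labelled distribution $\mathcal D$ is the following mixture, which can be sampled from $\Gamma$ alone.

| Word | Probability | Label |
|---|---|---|
| $w_*$ | $1/2-\omega$ | positive |
| $\#^\ell$ | $1/2-\omega$ | negative |
| drawn from $\mathcal D_+$ | $\omega$ | positive |
| drawn from $\mathcal D_-$ | $\omega$ | negative |

**Lemma 7** *For every proper $k$-colouring $\varphi$, the labels of $\mathcal D$ agree with $L(G_\varphi)$, and $\mathcal D$ is a $\rho$-distribution for $G_\varphi$.*

**Proof** The labels are correct by Lemma 6, since $w_*\in L(G_\varphi)$ and $S$ has no rule for $\#$. Positive words have total probability $1/2$, so $Pr(B_1)Pr(B_2)\le1/4$. Every nonterminal $A$ occurs in the derivation of $w_*$, so $Pr(A)\ge1/2-\omega>1/4+\rho$. ■

We now turn to graphs which need many colours. The pairs $(y,t)$ and $(z,u)$ cross in a test word, so a DPDA must choose which pair to compare. It cannot look up $v_i$ in its stack without losing $y$. The next lemma makes this precise.

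**Lemma 8** *Suppose that $\chi(\Gamma)\ge\nu^{1-1/d}$. Let $H$ be a DPDA of size $s$ which accepts by final state and never empties its stack. If $(\ell+1)s^2\le\nu^{d-3}$, then the error of $H$ on $\mathcal D$ is at least*
$$\frac{\omega}{3d\,2^{d+1}\nu^2}.$$

**Proof** The *mode* of a configuration consists of its input position, state and top stack symbol. There are at most $J=(\ell+1)s^2$ modes. The mode and the unread input determine the run until the stack first becomes lower than its present height. The cells below the present top are unchanged up to that moment.

*Step 1: stack heights.* Just after the $p$-th letter is read, the height is at most $1+2sp$.

To see this, consider a sequence of $\lambda$-moves which is followed by a reading move. Call a moment of the sequence *low* if no later moment of it has smaller height. Two low moments cannot have the same state and top symbol, since the moves between them would repeat forever. So different transitions are applied at the low moments.

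The first low moment is no higher than the start, and the last moment is low. Each low moment after the first is no higher than the configuration just after the preceding low moment. Thus the sequence raises the height by at most the total length of the strings written by distinct transitions, which is at most $s$. The reading move adds at most $s$ more.

*Step 2: three kinds of runs.* Consider an accepted test word. For $j=1,2,3$, *phase $j$* starts just after the letter preceding part $j$ is read, and ends just after the last letter of part $j$ is read. Both endpoints are included. Let $h_j$ be the least height in phase $j$, and let $\tau_j$ be the first moment of that phase with height $h_j$. Exactly one of the following holds:
$$\text{(a) }h_2<h_1,\qquad\text{(b) }h_1\le h_2\le h_3,\qquad\text{(c) }h_1\le h_2\text{ and }h_3<h_2.$$
We give each run a *signature*. In each case there are at most $2J^2$ signatures, by Step 1.

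*Case (a).* Fix $x,q,z,u$. Take the first moment of phase 2 with height below $h_1$. The signature consists of its position, its state and $h_1$. The stack then consists of the lowest $h_1-1$ cells present at the start of phase 1, and these are fixed by $x$. So the signature determines the whole configuration.

Whether (a) occurs with a given signature depends only on $y$. Acceptance from that configuration depends only on $t$. Hence the accepted pairs $(y,t)$ with this signature form a rectangle.

*Case (b).* Again fix $x,q,z,u$. The signature consists of the mode at $\tau_2$ and the *exit*. The exit is the position and state at the first later moment with height below $h_2$, or a special mark if $H$ accepts before such a moment. A pair $(y,t)$ is accepted in case (b) with a given signature iff the following hold.

1. The run completes phase 2 with $h_1\le h_2$ and has the given mode at $\tau_2$.
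2. The computation from the given mode completes phase 3 without falling below its initial height, and then has the given exit.
3. Unless the exit is the special mark, $H$ accepts from the exit position and state, with the stack which lay below the top at $\tau_2$.

Condition 1 depends only on $y$, and condition 2 only on $t$. Condition 3 depends only on $y$, since $t^R$ has been read at the exit. So these pairs also form a rectangle.

*Case (c).* This time fix $x,q,y,t$. Take the first moment of phase 3 with height below $h_2$. The signature consists of its position, its state and $h_2$. The stack then consists of the lowest $h_2-1$ cells present at the start of phase 2, and these are fixed by $x$ and $y$.

Whether (c) occurs with a given signature depends only on $z$. Acceptance from that configuration depends only on $u$. Hence the accepted pairs $(z,u)$ with this signature form a rectangle.

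*Step 3: the choice made by $H$.* Let $\sigma(x,y)$ be the mode at $\tau_1$, or an arbitrary mode if the run does not complete phase 1. It depends only on $x$ and $y$.

From $\sigma(x,y)$ and $q,y,z,t$, we can follow an accepting run, with heights measured relative to $h_1$, until it falls below $h_1$ or completes phase 3. A fall in phase 2 means case (a). A later fall in phase 3 means case (c). If there is no fall, we know $h_2-h_1$ and $h_3-h_1$. So there is a function
$$g=g(\sigma(x,y),q,y,z,t)\in\{0,1\}$$
which, on accepted test words, equals $1$ exactly in case (c). We define it arbitrarily where this simulation gives no answer.

*Step 4: the choice is often wrong.* Repeatedly remove from $\Gamma$ an independent set with more than $2\nu^{1/d}$ vertices, as long as one exists. At most $\nu^{1-1/d}/2$ sets are removed. The remaining vertex set $V'$ therefore needs at least $\nu^{1-1/d}/2$ colours. Thus $|V'|^d\ge2^{-d}\nu^{d-1}$, and every independent subset of $V'$ has at most $2\nu^{1/d}$ vertices.

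Under $\mathcal D_+$, the words $y,z,t,u$ are independent of $(x,q)$. Fix these four words. For a mode $\sigma$ and an index $i$, let
$$V_{\sigma,i}=\{v\in V'\mid g(\sigma,(i,e),y,z,t)=b\text{ for all }e\in E\text{ and }b\in\{0,1\}\text{ with }v=e_b\}.$$
This set cannot contain both endpoints of an edge, so it is independent.

Call $x\in(V')^d$ *safe* if $v_i\in V_{\sigma(x,y),i}$ for all $i$. The number of safe tuples is at most
$$J\,(2\nu^{1/d})^d\le2^d\nu^{d-2}.$$
Hence at least $2^{-d-1}\nu^{d-1}$ tuples in $(V')^d$ are not safe. Each of them has a question with $g\ne b$, and it is drawn together with that question with probability at least $\nu^{-d}/(d\nu)$. Averaging over $y,z,t,u$, we obtain
$$\mathcal D_+(g\ne b)\ge\xi,\qquad\text{where }\xi=\frac1{d\,2^{d+1}\nu^2}.$$

*Step 5: wrong choices cause errors.* Let $\mathcal E$ be the set of accepted test words with $g\ne b$. Fix $x$, $q$ and the pair which is not tested. If $b=1$, then $\mathcal E$ consists of cases (a) and (b), and the tested pair is $(y,t)$. If $b=0$, then $\mathcal E$ consists of case (c), and the tested pair is $(z,u)$.

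By Step 2, the tested pairs which give a word of $\mathcal E$ form a disjoint union of at most $4J^2$ rectangles. The fixed data have the same distribution under $\mathcal D_+$ and $\mathcal D_-$. Applying Theorem 3 to each rectangle and averaging gives
$$\mathcal D_-(\mathcal E)\ge\tfrac12\mathcal D_+(\mathcal E)-4J^22^{-c_0\nu}.$$

Let $\varepsilon_+$ and $\varepsilon_-$ be the errors of $H$ on $\mathcal D_+$ and $\mathcal D_-$. Then $\mathcal D_+(\mathcal E)\ge\xi-\varepsilon_+$ and $\mathcal D_-(\mathcal E)\le\varepsilon_-$. Consequently,
$$\varepsilon_++\varepsilon_-\ge\xi/2-4J^22^{-c_0\nu}\ge\xi/3.$$
The error on $\mathcal D$ is at least $\omega\xi/3$. ■

We can now prove the main result.

**Theorem 9** *Fix $0<\rho<1/4$ and $0<\theta<1$. Unless NP = RP, no polynomial time learner with DPDA hypotheses and membership queries of radius $\ell^{1-\theta}$ learns SDGs over three letters on all $\rho$-distributions. This holds even if $\delta=1/4$, $\varepsilon<\rho^2$, and every example has length exactly $\ell$.*

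**Proof** Suppose that such a learner exists. By adding a bottom marker, we may assume that its hypotheses accept by final state and never empty the stack. Choose an integer $C\ge1$ such that $(n\ell/\varepsilon)^C$ bounds its running time, and hence its output size, when $\delta=1/4$. Put
$$d=\gamma+7+2C(2\gamma+9).$$
Recall that $\gamma$ depends only on $\theta$.

Let $\Gamma$ be an instance of Theorem 2 with $\eta=1/d$. Graphs of bounded size and graphs without edges are decided directly. Otherwise, join each isolated vertex to a non-isolated one. This changes neither $\nu$ nor $\chi(\Gamma)$.

Run the learner with $n=\ell$ and $\varepsilon=\nu^{-3}$. Draw its examples from $\mathcal D$, and answer its queries by the algorithm of Lemma 5. Reject $\Gamma$ if the learner exceeds its time bound or radius, or fails to output a DPDA. Otherwise, its output $H$ has size $s\le\nu^{C(2\gamma+9)}$, so $(\ell+1)s^2\le\nu^{d-3}$.

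Using $O(\nu^6)$ new examples, estimate the error of $H$ to within $\nu^{-3}$, with success probability at least $0.95$. Accept $\Gamma$ iff the estimate is at most $2\nu^{-3}$. All of this takes polynomial time, because DPDA membership is decidable in polynomial time and $\mathcal D$ can be sampled with exponentially small statistical error.

If $\chi(\Gamma)\le\nu^{1/d}$, then a proper $k$-colouring $\varphi$ exists. By Lemmas 5 and 7, the learner sees correct examples and answers for $G_\varphi$ on a $\rho$-distribution. So $\Gamma$ is accepted with probability above $2/3$.

If $\chi(\Gamma)\ge\nu^{1-1/d}$, then every possible $H$ has error $\Omega(\nu^{-2})$ by Lemma 8. This exceeds $3\nu^{-3}$, so $\Gamma$ is accepted with probability below $1/3$.

Thus NP ⊆ BPP, which implies NP = RP (Ko, 1982). ■

The length restriction can be built into the target if the target may count its input letters.

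**Corollary 10** *Unless NP = RP, real-time DPDAs over three letters are not learnable in polynomial time with DPDA hypotheses from random examples and unrestricted membership queries. Here $n$ is the size of the target. This holds even if the state of the target only counts the letters read, and the distribution satisfies Definition 1 for any fixed $0<\rho<1/4$, with stack symbols in place of nonterminals.*

**Proof** Take the states $0,\dots,\ell$, and use the nonterminals of $G_\varphi$ as stack symbols. For each rule $A\to a\beta$ and each $p<\ell$, let the automaton read $a$, replace $A$ by $\beta$, and move from state $p$ to state $p+1$. It starts with $S$ in state $0$ and accepts with empty stack in state $\ell$.

This automaton has size at most $\ell^3$ and accepts $L(G_\varphi)\cap\Sigma^\ell$. Queries of length $\ell$ are answered by Lemma 5, and all other queries are answered negatively. Its accepting runs are the derivations of $G_\varphi$ for words of length $\ell$, so Lemma 7 still applies. Now repeat the proof of Theorem 9 with the size bound $n=\ell^3$ and with $2C$ in place of $C$. ■

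## 6. Conclusion

On the distributions of Tajima and Kikui, queries of radius $\ell$ suffice to learn an SDG in polynomial time. Unless NP = RP, radius $\ell^{1-\theta}$ does not suffice, for any admissible $\rho$ and even with DPDA hypotheses. Under the same assumption, proper learning with unrestricted queries does not extend to real-time DPDAs.

The lower bounds use inverse polynomial error, and they say nothing about hypotheses which are general context-free grammars. We leave open whether either restriction can be removed, and what happens when the radius is a small constant fraction of $\ell$.
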